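# Learning Polytopes With Few Vertices From Uniform Samples Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of an unknown polytope in $\mathbb R^d$ from points drawn uniformly from it. A simplex, which has $d+1$ vertices, can be learned in polynomial time. For polytopes with polynomially many vertices, polynomially many samples suffice, but it has been open whether an efficient algorithm exists. We prove that none exists under the Learning With Errors assumption, even for $d+d^{\gamma}$ vertices, where $\gamma>0$ is any constant. The learner may output any set with an efficient membership test. For $2d$ vertices, it is hard even to cover an inverse polynomial fraction of the polytope by a set whose volume is $\exp(d^{1-\gamma})$ times larger. This is nearly tight, since an ellipsoid achieves $\exp(O(d))$. Our construction also shows that polytopes with polynomially many vertices are hard to learn from noiseless labelled examples under the Gaussian distribution.

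## 1 Introduction

Support estimation is the task of recovering a region from random points inside it. In many applications the data are mixtures of a few unknown prototypes, such as materials in a hyperspectral image or cell types in a tissue. The region is then the convex hull of the prototypes, which is a polytope with **few vertices**.

We study the computational complexity of this task when the points are noiseless and **uniformly distributed** over the polytope.

### 1.1 Background and Motivation

Frieze, Jerrum and Kannan [8] showed how to learn a parallelepiped from uniform samples in polynomial time. Anderson, Goyal and Rademacher [1] did the same for simplices. At the other extreme, Goyal and Rademacher [10] proved that general convex bodies require $2^{\Omega(\sqrt d)}$ samples.

No such statistical obstacle exists for polytopes with $k$ vertices. Their VC-dimension is $O(d^2k\log k)$ [15], so the smallest such polytope containing polynomially many samples is close to the target. The remaining question is computational. As noted in [1], no efficient algorithm is known for polytopes with polynomially many facets or polynomially many vertices. We address the case of vertices, under a very permissive notion of success.

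**Definition 1.1 (Polytope Learning).** Let $\mathcal P_{d,k}$ be the class of polytopes in $\mathbb R^d$ that have at most $k$ vertices, contain $\mathrm{conv}\{0,e_1,\dots,e_d\}$, and lie in the $l_1$ ball of radius $2$. A *$(\kappa,\Gamma)$-learner* for $\mathcal P_{d,k}$ receives independent uniform samples from any $P\in\mathcal P_{d,k}$. With probability at least $2/3$, it outputs a circuit deciding membership in a set $S\subseteq[-2,2]^d$ such that
$$\mathrm{vol}(S\cap P)\ge\kappa\,\mathrm{vol}(P)\qquad\text{and}\qquad \mathrm{vol}(S)\le\Gamma\,\mathrm{vol}(P).$$

The containment conditions exclude difficulties caused by poor conditioning. An algorithm that achieves $\mathrm{vol}(S\triangle P)\le\mathrm{vol}(P)/2$ is a $(1/2,2)$-learner. A hypothesis given by vertices or by facets can be converted into a circuit by rounding to a fine grid.

**Problem 1.2 (Learning Polytopes With Few Vertices).** For $k=\mathrm{poly}(d)$, does $\mathcal P_{d,k}$ have a polynomial-time $(1/2,2)$-learner? If not, how small can $\Gamma$ be?

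### 1.2 Challenges Of Hiding Vertices

Membership in a convex hull is a linear program, and linear programs can simulate circuits [7]. Long and Warmuth [16] proved that polytopes given by their vertices are hard to learn in the distribution-free model. In that model, a reduction may place every example at a point where the simulation is faithful.

Under the uniform distribution, the reduction has no such freedom. Every constraint of the linear program is a coordinate of the sample, so its right-hand side is both random and visible. This can expose a secret in three ways.

1. The distribution of a coordinate reveals the value of the corresponding gate.
2. When a coordinate is close to zero, its gate can fail. The effect of the failure reveals how the gate is used.
3. Near the boundary between two encoded inputs, the polytope depends on both of them. This gives the learner a form of membership query.

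Making these effects polynomially small does not suffice, because the learner may draw any polynomial number of samples. Indeed, the algorithm of [1] finds the vertices of a simplex from its third moments.

### 1.3 Our Contribution

Our first result answers Problem 1.2 negatively under the Learning With Errors (LWE) assumption. For every constant $\gamma>0$, there is no polynomial-time $(1/2,2)$-learner for $d+d^\gamma$ vertices. For $2d$ vertices, there is no polynomial-time $(1/\mathrm{poly}(d),\exp(d^{1-\gamma}))$-learner. Under sub-exponential LWE, both tasks require time $2^{d^{\Omega(1)}}$. To our knowledge, no super-polynomial lower bound was previously known for this problem.

**Remark 1.** The exponent $1-\gamma$ is essentially optimal. Let $\mu$ and $\Sigma$ be the mean and covariance of the samples. By Markov's inequality, the ellipsoid $\{x:(x-\mu)^\top\Sigma^{-1}(x-\mu)\le2d\}$ covers half of $P$. Its volume is at most $e^{O(d)}\mathrm{vol}(P)$, because the isotropic constant is bounded [12]. Using empirical moments only changes the constants.

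Our second result concerns labelled examples. We show that polytopes with polynomially many vertices cannot be PAC-learned in polynomial time under the standard normal distribution. This is a distribution-specific counterpart of the theorem in [16].

**Organization.** Section 2 collects the background. Section 3 presents the construction and the main theorem, and Section 4 treats Gaussian marginals. Section 5 discusses limitations. Complete proofs are in Appendices A–C.

### 1.4 Related Works

**Learning Convex Bodies.** Najafi et al. [17] and Saberi et al. [21] study the sample complexity of learning simplices. Finding the smallest simplex around a worst-case point set is NP-hard [18], but this does not imply hardness for uniform samples or for other hypotheses. Gao et al. [9] study small-volume confidence sets for arbitrary distributions. The construction closest to ours is that of [10], which attaches pyramids to a chosen set of facets of the cross-polytope and uses exponentially many vertices. We also perturb a body separately in each orthant, but we use few vertices and the perturbations are pseudorandom.

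**Cryptographic Hardness.** Cryptographic lower bounds for distribution learning go back to Kearns et al. [11], and Bruna et al. [4] proved one for Gaussian mixtures. We borrow three ideas from other hardness results. Klivans and Sherstov [14] expressed lattice decryption through quadratic polynomials. Banerjee, Peikert and Rosen [2] used LWE noise so small that a deterministic function can be simulated. Daniely and Vardi [6] and Chen et al. [5] switched off a hard function near the boundaries between orthants. Replicating unreliable gates is a classical idea of von Neumann [22]. Our main technical step, Proposition 3.5, makes replication work inside a convex hull, where the uniform distribution itself causes the faults.

## 2 Preliminaries

We write $[u]_+=\max(0,u)$, and we let $\mathbf 1$ denote the all-ones vector. Vector inequalities and signs are taken coordinatewise, with $\mathrm{sign}(0)=1$. All size parameters are assumed to be sufficiently large.

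For a finite set $V$, the **gauge** of $K=\mathrm{conv}(\{0\}\cup V)$ is
$$N(x)=\min\Big\{\sum_{v\in V}c_v:\ x=\sum_{v\in V}c_vv,\ c\ge0\Big\}=\sup\{\langle x,p\rangle:\ \langle v,p\rangle\le1\text{ for all }v\in V\}.\tag{1}$$
The two expressions agree by linear programming duality, and both may be infinite. We have $K=\{N\le1\}$. The next fact is standard; see [3] for the case of $l_p$ balls.

**Fact 2.1.** Let $N:\mathbb R^d\to[0,\infty]$ be measurable and positively homogeneous, with $0<\mathrm{vol}\{N\le1\}<\infty$. Then $\int e^{-N}=d!\,\mathrm{vol}\{N\le1\}$. If $z$ has density proportional to $e^{-N}$ and $h_0$ is an independent standard exponential, then $z/(N(z)+h_0)$ is uniform on $\{N\le1\}$.

*Proof.* Put $h=N(z)+h_0$. The pair $(z,h)$ has density $e^{-h}\mathbb 1\{N(z)\le h\}/\int e^{-N}$. Substituting $z=hx$ gives the density $h^de^{-h}\mathbb 1\{N(x)\le1\}/\int e^{-N}$ for $(x,h)$. Both claims follow. ∎

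**Definition 2.2 (Learning With Errors).** In $\mathrm{LWE}(\ell,q,\alpha)$, we are given independent samples $(u,b)\in\mathbb Z_q^\ell\times\mathbb Z_q$ with $u$ uniform. We must distinguish two cases.

- **Alternative hypothesis:** $b=\langle u,s\rangle+\lfloor q\nu\rceil \bmod q$. The secret $s$ is drawn once, uniformly from $\mathbb Z_q^\ell$, and $\nu\sim\mathcal N(0,\alpha^2/2\pi)$ is fresh for each sample.
- **Null hypothesis:** $b$ is uniform and independent of $u$.

An algorithm *solves* the problem if its acceptance probabilities in the two cases differ by at least $1/2$.

**Assumption 2.3 (LWE).** For $q\le\mathrm{poly}(\ell)$ and $\alpha q\ge2\sqrt\ell$, no polynomial-time algorithm solves $\mathrm{LWE}(\ell,q,\alpha)$.

If this assumption fails, a polynomial-time quantum algorithm approximates the length of the shortest vector of every lattice within a polynomial factor [20, 19]. The **sub-exponential** assumption states that, for some $c>0$, hardness persists for moduli and running times up to $2^{\ell^c}$.

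We describe our reductions in real arithmetic. A learner with running time $T$, and its output circuit, read at most $T$ bits of any coordinate. The reductions only sample continuous variables, solve linear programs, evaluate elementary functions, and compare numbers with continuous variables. Carrying $\mathrm{poly}(T)$ bits therefore changes their outputs with negligible probability.

## 3 Learning From Uniform Samples Is Hard

### 3.1 Reduction Overview

We state the main theorem first. It is proved in Appendix C.

**Theorem 3.1 (Main Theorem).** Fix $\gamma\in(0,1)$. Let $\ell$ be sufficiently large, let $m=\ell^{\lceil120/\gamma\rceil}$, and let $m\le d\le T\le2^{\ell/6}$. Suppose $\mathcal P_{d,d+m}$ has a $(1/T,\exp(m^{1-\gamma}))$-learner with running time $T$. Then $\mathrm{LWE}(\ell,q,T^{-4})$ can be solved in time $\mathrm{poly}(T)$, where $q$ is the power of two in $[T^5,2T^5)$.

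**Corollary 3.2.** Under Assumption 2.3, for every $\gamma\in(0,1)$:

1. $\mathcal P_{d,2d}$ has no polynomial-time $(1/\mathrm{poly}(d),\exp(d^{1-\gamma}))$-learner.
2. $\mathcal P_{d,d+d^\gamma}$ has no polynomial-time $(1/2,2)$-learner.

Under the sub-exponential assumption, both statements hold for time $2^{d^{c'}}$ with some $c'=c'(\gamma)>0$.

We encode a secret function $\phi:\{\pm1\}^n\to[0,1]$ in a polytope. Outside an exponentially small set, the gauge at a point depends on a single value of $\phi$. Labelled examples of $\phi$ therefore suffice to sample from the polytope. When the same sampler is given random labels, its output is spread over an exponentially larger volume. A learner's hypothesis separates these two distributions.

### 3.2 Encoding A Function In A Polytope

A **literal** is a vector $\lambda\in\{\pm e_1,\dots,\pm e_n\}$. It is true at $a\in\{\pm1\}^n$ if $\langle\lambda,a\rangle=1$. For an ordered pair of literals, possibly equal, let $\chi_{\lambda\mu}(a)\in\{0,1\}$ indicate that both are true. We fix the parameters
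$$W=17n^2,\qquad D=16n^3+n+1,\qquad\theta=D^{-2},\qquad\epsilon=\frac{\theta}{8W}=\Theta(n^{-8}).$$

A **quadratic family** $Q$ is a list of at most $n+1$ functions
$$Q_j(a)=c_j+\sum_{\lambda,\mu}c_{j\lambda\mu}\chi_{\lambda\mu}(a),\qquad |c_j|+\sum_{\lambda,\mu}|c_{j\lambda\mu}|\le W,$$
such that $\phi_Q=\max_jQ_j$ takes values in $[0,1]$. Every constant $t\in[0,1]$ is a quadratic family with one member.

**The gates.** Let $\mathcal G$ be the set of $8n^2$ triples $g=(\lambda,\mu,\tau)$ with $\tau\in\{1,3/2\}$. For $y\in[-1,1]^n$, define
$$G_g(y)=[\langle\lambda+\mu,y\rangle-\tau]_+,\qquad F_{\lambda\mu}=2G_{\lambda,\mu,1}-2G_{\lambda,\mu,3/2},$$
$$\Delta(y)=n-\sum_\lambda G_{\lambda,\lambda,1}(y)=\sum_{i=1}^n\min\{1,\,2(1-|y_i|)\}.$$
Both $G_g$ and $F_{\lambda\mu}$ take values in $[0,1]$. Near a corner of the cube, $F_{\lambda\mu}$ is constant and agrees with $\chi_{\lambda\mu}$. The function $\Delta$ measures the distance from the corners. We extend $\phi_Q$ to the solid cube by
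$$\Phi_Q(y)=\max_j\Big[c_j+\sum_{\lambda,\mu}c_{j\lambda\mu}F_{\lambda\mu}(y)-2W\Delta(y)\Big]_+.\tag{2}$$

**Lemma 3.3.** For $a\in\{\pm1\}^n$, let $Y_a=\{y:0\le a_iy_i\le1\text{ for all }i\}$. For every $y\in Y_a$, we have $\Phi_Q(y)=[\phi_Q(a)-2W\Delta(y)]_+$.

The expression inside the $j$th bracket of (2) is affine in the vector $G(y)$, and its slopes have absolute value at most $4W$. Whenever $G_g$ has a positive slope, we rewrite it as $1-(1-G_g)$. This gives affine functions $A_j$ on $\mathbb R^{\mathcal G}\times\mathbb R^{\mathcal G}$, with **all slopes in $[-4W,0]$**, such that
$$\Phi_Q(y)=\max_j\,[A_j(G(y),\mathbf 1-G(y))]_+.$$

**The block polytope.** We take $D$ variables: an input $y\in\mathbb R^n$, replicas $z^r,\bar z^r\in\mathbb R^{\mathcal G}$ for $r=1,\dots,n$, and an output $w\in\mathbb R$. For all $i,j,r,r'$ and $g=(\lambda,\mu,\tau)$, we impose
$$\begin{aligned}
&\text{(C1)}\quad -1\le y_i\le1,\\
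&\text{(C2)}\quad z_g^r\ge0,\qquad z^r_g\ge\langle\lambda+\mu,y\rangle-\tau,\\
&\text{(C3)}\quad \bar z_g^r\ge0,\qquad \bar z^r_g\ge1-z_g^{r'},\\
&\text{(C4)}\quad w\ge0,\qquad w\ge A_j(z^r,\bar z^r).
\end{aligned}$$
There are at most $9n^4$ inequalities. For each $y\in[-1,1]^n$, the **honest** assignment $z^r=G(y)$, $\bar z^r=\mathbf 1-G(y)$, $w=\Phi_Q(y)$ is feasible.

Now change variables to
$$p=\big(y,\ (\mathbf 1-\epsilon z^r)_r,\ (\mathbf 1-\epsilon^2\bar z^r)_r,\ 1-\epsilon^3w\big)\in\mathbb R^D.$$
The point $p=0$ corresponds to $y=0$, $z^r=\epsilon^{-1}\mathbf 1$, $\bar z^r=\epsilon^{-2}\mathbf 1$ and $w=\epsilon^{-3}$. Every inequality is strict there. For (C4), this holds because the nonpositive slopes give $A_j(z^r,\bar z^r)\le A_j(0,\mathbf 1)\le\Phi_Q(0)=0$.

Hence each inequality can be written as $\langle v,p\rangle\le1$. We define $K_Q$ to be the convex hull of the origin and these vectors $v$, and we let $N_Q$ be its gauge. For a constant family, we write $K_t$ and $N_t$. The function $N_t$ involves no secret and is computable by linear programming.

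We split a point of $\mathbb R^D$ as $x=(\xi,(\eta^r)_r,(\bar\eta^r)_r,\zeta)$, matching the parts of $p$. Let $\mathcal C$ be the cone in which all coordinates outside $\xi$ are nonnegative.

**Lemma 3.4.** The gauge $N_Q$ is infinite outside $\mathcal C$. For $x\in\mathcal C$, we have $(1-\epsilon)\|x\|_1\le N_Q(x)\le\|x\|_1$.

Call $x\in\mathcal C$ **good** if, for some $r$, every coordinate of $\eta^r$ and $\bar\eta^r$ is at least $\theta\|x\|_1$. The following proposition is the core of the reduction.

**Proposition 3.5 (Locality Of The Gauge).** Let $x$ be good and let $a=\mathrm{sign}(\xi)$. For every quadratic family $Q$ and every $t\in[0,1]$,
$$|N_Q(x)-N_t(x)|\le\epsilon^3\zeta\,|\phi_Q(a)-t|.$$
If, in addition, $|\xi_i|\ge\theta\|x\|_1$ for all $i$, then $N_t(x)=N_0(x)-\epsilon^3\zeta t$.

The proof is in Appendix A. In the maximization (1), each coordinate of $x$ sets the cost of raising one gate above its honest value. When that cost is small, the optimizer could raise the gate in order to lower later ones. However, each later gate is bounded below by *every* replica, and raising a gate never forces another gate up. One expensive replica therefore removes the benefit of tampering with all the others. Such a replica almost always exists.

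**Lemma 3.6.** Suppose $x\in\mathcal C$ and the absolute values of its coordinates are independent exponentials with a common rate. Then $x$ is good with probability at least $1-2^{1-n}$.

### 3.3 Simulating Uniform Samples

A single block varies only slightly with $\phi_Q$, so we combine many blocks. Suppose $B\ge1$ and $BD\le d$. Place $B$ copies of $K_Q$ on disjoint groups of coordinates. Let $P_Q$ be the convex hull of these copies and the remaining $d-BD$ basis vectors. By (1), its gauge is
$$N_Q(x_1)+\dots+N_Q(x_B)+\|x'\|_1\qquad\text{for }x'\ge0,$$
and it is infinite otherwise. Lemma 3.4 shows that $P_Q\in\mathcal P_{d,\,d+9n^4B}$.

Our sampler has access to a distribution $\mathcal D$ of labelled examples $(a,t)\in\{\pm1\}^n\times[0,1]$. It does not know $Q$.

> **Algorithm 1: Sample($\mathcal D$)**
>
> 1. For $i=1,\dots,B$, repeat the following trial until it accepts.
>    - Draw $(a,t)\sim\mathcal D$.
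>    - Draw $x\in\mathcal C$ with $\mathrm{sign}(\xi)=a$, where the absolute values of the coordinates are independent exponentials of rate $1-\epsilon$.
>    - With probability $\exp((1-\epsilon)\|x\|_1-N_t(x))$, accept and set $x_i=x$ and $h_i=N_t(x)$.
> 2. Draw $h_0$ and the coordinates of $x'\in\mathbb R^{d-BD}$ as independent standard exponentials.
> 3. Return $(x_1,\dots,x_B,x')/(h_0+h_1+\dots+h_B+\|x'\|_1)$.

By Lemma 3.4, the acceptance rule is well defined, and each trial accepts with probability at least $\mathbb E\,e^{-\epsilon\|x\|_1}=(1-\epsilon)^D\ge1/2$.

When the labels are accurate, the output is almost uniform.

**Proposition 3.7 (Accurate Labels).** Suppose that, under $\mathcal D$, the input $a$ is uniform and $\mathbb E|t-\phi_Q(a)|\le\delta$. Then the output of Algorithm 1 is within total variation distance $4B(\delta+2^{1-n})$ of the uniform distribution on $P_Q$.

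When the labels are random, the output is a mixture of uniform distributions on bodies that barely overlap. No small set can capture it.

**Proposition 3.8 (Random Labels).** Let $\pi$ be the law of $\phi_Q(a)$ for uniform $a$, and suppose its variance is at least $1/16$. Under $\mathcal D_0$, let $a$ be uniform and let $t\sim\pi$ be independent of $a$. Then, for every measurable $S$,
$$\Pr\{\text{Sample}(\mathcal D_0)\in S\}^2\le2e^{-B\epsilon^6/512}\,\frac{\mathrm{vol}(S)}{\mathrm{vol}(P_Q)}.$$

Both propositions are proved in Appendix B. The next lemma supplies the two kinds of labels from LWE.

**Lemma 3.9.** Let $q$ be a sufficiently large power of two, let $n=\ell\log_2q$, and let $\psi(\beta)=1-4\,\mathrm{dist}(\beta,\mathbb Z)^2$. Map an LWE sample $(u,b)$ to $(a,t)$, where $a\in\{\pm1\}^n$ lists the bits of $u$ and $t=\psi(b/q)$. Then $a$ is uniform, and the following statements hold.

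1. Under the null hypothesis, $t$ is independent of $a$, and its law $\pi$ has variance at least $1/16$.
2. For every secret $s$, there is a quadratic family $Q$ with $\mathbb E|t-\phi_Q(a)|\le4(\alpha+1/q)$ under the alternative hypothesis. If $s$ has an odd coordinate, then $\phi_Q(a)$ has law $\pi$.

## 4 Learning Under Gaussian Marginals Is Hard

We now consider examples that are drawn from $\mathcal N(0,I_d)$ and labelled by membership in the polytope. Klivans, O'Donnell and Servedio [13] learn every convex set in this model in time $d^{O(\sqrt d)}$ for constant accuracy. Their nearly matching sample lower bound does not apply to classes of polynomial VC-dimension, such as ours.

**Theorem 4.1 (Hardness Under Gaussian Marginals).** Under Assumption 2.3, no polynomial-time algorithm PAC-learns polytopes with at most $d^2$ vertices to error $d^{-10}$ under $\mathcal N(0,I_d)$. This holds even when the hypothesis is an arbitrary circuit.

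We use one block and apply an affine map that places almost all of the Gaussian mass on good points. Proposition 3.5 then lets us compute the labels from LWE samples. Under the null hypothesis, these labels have inverse polynomial Bayes error. The proof is in Appendix C.

## 5 Limitations And Future Work

Our results have three limitations. First, the hypothesis must decide membership in a set. We do not rule out learners that only generate new points, because the reduction cannot verify those points. Second, we need $d^{\Omega(1)}$ vertices beyond those of a simplex, so the case of $d+\mathrm{polylog}(d)$ vertices is not settled here. Third, our polytopes have exponentially many facets, and the argument gives no lower bound for polytopes with few facets.

## A Analysis of the Block Polytope

**Proof of Lemma 3.3.** If $\Delta(y)\ge1/2$, then $2W\Delta(y)\ge W$ and both sides vanish. Otherwise, $a_iy_i>3/4$ for every $i$. If $\lambda$ and $\mu$ are both true at $a$, then $\langle\lambda+\mu,y\rangle>3/2$, so $F_{\lambda\mu}(y)=1$. If one of them is false, then $\langle\lambda+\mu,y\rangle\le1$, so $F_{\lambda\mu}(y)=0$. Thus $F_{\lambda\mu}(y)=\chi_{\lambda\mu}(a)$, and the claim follows from (2). ∎

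**Proof of Lemma 3.4.** By (1), $N_Q(x)$ is the supremum of $\langle x,p\rangle$ subject to (C1)–(C4). Since the slopes of the $A_j$ are nonpositive, increasing any one coordinate of $z$, $\bar z$ or $w$ preserves feasibility. Doing so sends the corresponding coordinate of $p$ to $-\infty$. Hence $N_Q=\infty$ outside $\mathcal C$.

Let $x\in\mathcal C$. Every feasible $p$ has $|y_i|\le1$, and its other coordinates are at most $1$. This gives the upper bound. For the lower bound, take the honest assignment at $y=\mathrm{sign}(\xi)$. Its gate values lie in $[0,1]$, so the other coordinates of $p$ are at least $1-\epsilon$. ∎

**Proof of Proposition 3.5.** By homogeneity, we may assume $\|x\|_1=1$. Let $*$ denote a replica whose coordinates in $x$ are all at least $\theta$.

*Step 1: the honest assignment is optimal for every fixed $y$.* With $y$ fixed, maximizing $\langle x,p\rangle$ is the same as minimizing
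$$\epsilon\sum_r\langle\eta^r,z^r\rangle+\epsilon^2\sum_r\langle\bar\eta^r,\bar z^r\rangle+\epsilon^3\zeta w.\tag{3}$$
Take any feasible assignment and write $G=G(y)$. By (C2), $z^r\ge G$ for all $r$. Put $\sigma=z^*-G\ge0$. By (C3) with $r'=*$, we have $\bar z^r\ge\mathbf 1-G-\sigma$ for all $r$. Put $\bar\sigma=\bar z^*-(\mathbf 1-G-\sigma)\ge0$.

We have $\bar z^*\le\mathbf 1-G+\bar\sigma$, and the slopes of $A_j$ lie in $[-4W,0]$. Therefore (C4) with $r=*$ gives
$$w\ge\Phi_Q(y)-4W(\|\sigma\|_1+\|\bar\sigma\|_1).$$
Comparing the three terms of (3) with their honest values, the total excess is at least
$$\epsilon\theta\|\sigma\|_1+\epsilon^2\big(\theta\|\bar\sigma\|_1-\|\sigma\|_1\big)-4W\epsilon^3\big(\|\sigma\|_1+\|\bar\sigma\|_1\big).$$
This is nonnegative, because $\theta\ge\epsilon+4W\epsilon^2$ and $\theta\ge4W\epsilon$. Consequently,
$$N_Q(x)=\max_{y\in[-1,1]^n}\big\{H_x(y)-\epsilon^3\zeta\,\Phi_Q(y)\big\},$$
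where
$$H_x(y)=\langle\xi,y\rangle-\sum_g\kappa_gG_g(y)+\|\eta\|_1+(1-\epsilon^2)\|\bar\eta\|_1+\zeta,\qquad\kappa_g=\sum_r(\epsilon\eta^r_g-\epsilon^2\bar\eta_g^r).$$
The function $H_x$ does not depend on $Q$. Moreover, $\kappa_g\ge\epsilon\theta-\epsilon^2\ge0$ and $\sum_g\kappa_g\le\epsilon$.

*Step 2: the maximum is attained in $Y_a$.* Suppose $a_iy_i<0$, and replace $y_i$ by $0$. The term $\langle\xi,y\rangle$ does not decrease. Every gate involving coordinate $i$ becomes zero, since $\tau\ge1$, and the other gates are unchanged. Also $\Delta\ge1$ at the new point, so $\Phi_Q$ vanishes there. Thus the objective does not decrease. Repeating this replacement and applying Lemma 3.3, we obtain
$$N_Q(x)=\max_{y\in Y_a}\big\{H_x(y)-\epsilon^3\zeta\,[\phi_Q(a)-2W\Delta(y)]_+\big\}.\tag{4}$$
The same formula holds for $N_t$, with $t$ in place of $\phi_Q(a)$. The first claim follows because $[\cdot]_+$ is $1$-Lipschitz.

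*Step 3: the second claim.* The functions $G_g$ and $\Delta$ are $2$-Lipschitz in each coordinate. Moving $y_i$ towards $a_i$ increases $\langle\xi,y\rangle$ at rate $|\xi_i|\ge\theta$. The other terms in (4) change at rate at most $2\epsilon+4W\epsilon^3\le\theta$. Hence $y=a$ is optimal for every $t$. Since $\Delta(a)=0$, we get $N_t(x)=H_x(a)-\epsilon^3\zeta t$. ∎

**Proof of Lemma 3.6.** Goodness is invariant under scaling, so we may take the rate to be $1$. Since $\mathbb E\,e^{\|x\|_1/2}=2^D$, Markov's inequality gives $\Pr\{\|x\|_1>2D\}\le(2/e)^D\le2^{-n}$.

A replica has $16n^2$ coordinates. The probability that one of them is below $2D\theta$ is at most $32n^2/D\le1/2$. By independence, this happens in all $n$ replicas with probability at most $2^{-n}$. Outside these two events, $x$ is good. ∎

## B Analysis of Algorithm 1

**Proof of Proposition 3.7.** Consider an ideal run that uses $N_Q$ in place of $N_t$. Since $a$ is uniform, each proposal has density proportional to $e^{-(1-\epsilon)\|x\|_1}$ on $\mathcal C$. Each accepted block therefore has density proportional to $e^{-N_Q}$. By Fact 2.1, the ideal output is exactly uniform on $P_Q$.

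For a single trial, put $\Lambda=|N_t(x)-N_Q(x)|$. Proposition 3.5 and Lemma 3.4 give
$$\Lambda\le\epsilon\|x\|_1\big(|t-\phi_Q(a)|+\mathbb 1\{x\text{ is not good}\}\big).$$
The norm $\|x\|_1$ is independent of $(a,t,x/\|x\|_1)$, and $\epsilon\,\mathbb E\|x\|_1=\epsilon D/(1-\epsilon)\le1$. By Lemma 3.6, $\mathbb E\Lambda\le\delta+2^{1-n}$.

Couple the two runs by giving them the same sequence of trials and the same uniform acceptance variables. The ideal run uses $M$ trials, where $M$ is a stopping time with $\mathbb EM\le2B$. The two acceptance probabilities of a trial differ by at most $\Lambda$. By Wald's identity, the runs disagree on one of these $M$ trials with probability at most $2B\,\mathbb E\Lambda$.

If they never disagree, they accept the same blocks, and their values of $h_1+\dots+h_B$ differ by at most $\Lambda_1+\dots+\Lambda_M$. Shifting a standard exponential by $h$ changes its law by at most $|h|$ in total variation. We can therefore couple the variables $h_0$ so that the denominators agree, except with a further probability of at most $2B\,\mathbb E\Lambda$. ∎

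**Proof of Proposition 3.8.** Let $t,t'\sim\pi$ be independent, and define
$$Z_t=\int e^{-N_t},\qquad Z=\mathbb EZ_t,\qquad Z'=\mathbb E\int e^{-(N_t+N_{t'})/2},\qquad V=\frac{Z^B}{d!}.$$
We have $\int_{\mathcal C}e^{-\|x\|_1}\,dx=2^n$ and $(1-\epsilon)^{-D}\le2$. Hence Lemma 3.4 gives $2^n\le Z\le2^{n+1}$.

*Step 1: the volume of $P_Q$.* For a constant family, the system (C1)–(C4) is invariant under negating $y_i$ and exchanging $e_i$ with $-e_i$ in the gate labels. So each of the $2^n$ sign patterns of $\xi$ contributes exactly $2^{-n}Z_t$ to $Z_t$.

By Proposition 3.5, $N_Q=N_{\phi_Q(a)}$ at good points with sign pattern $a$. The good points therefore contribute at most $\sum_a2^{-n}Z_{\phi_Q(a)}=Z$ to $\int e^{-N_Q}$. By Lemmas 3.4 and 3.6, the remaining points contribute at most $2^{n+1}\cdot2^{1-n}\le2^{2-n}Z$. Fact 2.1 now gives
$$\mathrm{vol}(P_Q)\le(1+2^{2-n})^B\,V.\tag{5}$$

*Step 2: the overlap in one block.* Let $\mathcal A$ be the set of good points with $\zeta\ge1$ and $|\xi_i|\ge\theta\|x\|_1$ for all $i$. Under the density $2^{-n}e^{-\|x\|_1}$ on $\mathcal C$, the estimates in the proof of Lemma 3.6 show that $\mathcal A$ has probability at least
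$$e^{-1}-2^{1-n}-2nD\theta\ge1/3.$$
For $x\in\mathcal A$, Proposition 3.5 gives $e^{-N_t(x)/2}=e^{-N_0(x)/2}e^{\epsilon^3\zeta t/2}$. The derivative of this expression in $t\in[0,1]$ is at least $\frac12\epsilon^3e^{-\|x\|_1/2}$. Therefore
$$Z-Z'=\int\mathrm{Var}_t\big(e^{-N_t(x)/2}\big)\,dx\ge\frac{\epsilon^6}{4}\cdot\frac1{16}\cdot\frac{2^n}{3}\ge\frac{\epsilon^6}{384}\,Z.\tag{6}$$

*Step 3: the output density.* For $\mathbf t=(t_1,\dots,t_B)$, let $P_{\mathbf t}$ be built like $P_Q$, but from the blocks $K_{t_1},\dots,K_{t_B}$. Under $\mathcal D_0$, an accepted pair $(x,t)$ has density $e^{-N_t(x)}/Z$ with respect to $dx\,d\pi(t)$.

The vector of accepted labels thus has density $\prod_i(Z_{t_i}/Z)=\mathrm{vol}(P_{\mathbf t})/V$ with respect to $\pi^B$. Given these labels, the output is uniform on $P_{\mathbf t}$ by Fact 2.1. So the output has density
$$f(x)=\Pr_{\mathbf t\sim\pi^B}\{x\in P_{\mathbf t}\}/V.$$

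Let $\mathbf t,\mathbf t'\sim\pi^B$ be independent. On $P_{\mathbf t}\cap P_{\mathbf t'}$, the average of the two gauges is at most $1$. Applying Fact 2.1 to this average yields
$$\int f^2=\frac{\mathbb E\,\mathrm{vol}(P_{\mathbf t}\cap P_{\mathbf t'})}{V^2}\le\frac{(Z')^B}{d!\,V^2}=\frac{(Z'/Z)^B}{V}.$$
By (5) and (6), the right-hand side is at most
$$\frac{\exp\big(B\,2^{2-n}-B\epsilon^6/384\big)}{\mathrm{vol}(P_Q)}\le\frac{e^{-B\epsilon^6/512}}{\mathrm{vol}(P_Q)},$$
where we used $\epsilon^6=\Theta(n^{-48})$ and that $n$ is large. The Cauchy–Schwarz inequality $(\int_Sf)^2\le\mathrm{vol}(S)\int f^2$ completes the proof. ∎

## C Analysis of Hardness Results

**Proof of Lemma 3.9.** Since $q$ is a power of two, the bits of $u$ are uniform. Under the null hypothesis, $t$ is independent of $a$. As $q$ grows, $\pi$ converges to the law of $1-U^2$, with $U$ uniform on $[0,1]$. That law has variance $4/45>1/16$.

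Fix $s$. Write $u_h=\sum_i2^iu_{hi}$ in binary, and set $a_{hi}=2u_{hi}-1$. Define
$$\beta(a)=\sum_{h,i}\frac{2^is_h\bmod q}{q}\,u_{hi},\qquad Q_j(a)=1-4(\beta(a)-j)^2\quad(j=0,\dots,n).$$
Then $0\le\beta\le n$ and $\beta\equiv\langle u,s\rangle/q\pmod1$. Hence $\max_jQ_j(a)=\psi(\langle u,s\rangle/q)\in[0,1]$.

Each bit, and each product of two bits, is one of the functions $\chi_{\lambda\mu}$. The absolute values of the coefficients of $Q_j$ sum to at most $1+4(n+j)^2\le W$. So $Q$ is a quadratic family.

The function $\psi$ is $1$-periodic and $4$-Lipschitz, which gives $\mathbb E|t-\phi_Q(a)|\le4(\alpha+1/q)$. Finally, if $s$ has an odd coordinate, then $\langle u,s\rangle$ is uniform on $\mathbb Z_q$, so $\phi_Q(a)\sim\pi$. ∎

**Proof of Theorem 3.1.** Let $n=\ell\log_2q\le\ell^2$ and $B=\lfloor m/(9n^4)\rfloor$. Then $1\le B$ and $BD\le m\le d$, and every $P_Q$ lies in $\mathcal P_{d,d+m}$.

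Let $\mathcal D$ be the distribution obtained from the LWE oracle by Lemma 3.9. Let $\mathcal D_0$ be its version under the null hypothesis, which we can sample ourselves. The distinguisher proceeds as follows.

1. Run the learner for at most $T$ steps on outputs of Sample($\mathcal D$). Let $S$ be its hypothesis, or the empty set if it does not return one.
2. Estimate $p_1=\Pr\{\text{Sample}(\mathcal D)\in S\}$ and $p_0=\Pr\{\text{Sample}(\mathcal D_0)\in S\}$, using $200T^2$ fresh points for each.
3. Accept if the first estimate exceeds the second by at least $1/(2T)$.

By Hoeffding's inequality, both estimates are accurate to $1/(8T)$ with probability at least $0.99$. The expected running time is $\mathrm{poly}(T)$, and a polynomial cutoff changes the acceptance probability by $o(1)$.

**Under the null hypothesis**, $p_1=p_0$. The distinguisher accepts with probability at most $0.01$.

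**Under the alternative hypothesis**, $s$ has an odd coordinate with probability $1-2^{-\ell}$. Fix such an $s$, and let $Q$ be given by Lemma 3.9. We may replace all outputs of Sample($\mathcal D$) by uniform points of $P_Q$. By Proposition 3.7, this changes the experiment in total variation by at most
$$201T^2\cdot4B\,(8T^{-4}+2^{1-n})=O(1/T),$$
because $B\le T$ and $2^n\ge q\ge T^5$.

After this replacement, the learner succeeds with probability at least $2/3$. In that event $p_1\ge1/T$, and Proposition 3.8 gives
$$p_0^2\le2\exp\big(m^{1-\gamma}-B\epsilon^6/512\big).$$
We have $B\epsilon^6=\Omega(m/n^{52})=\Omega(m/\ell^{104})$. On the other hand, $m^{1-\gamma}\le m/\ell^{120}$ and $\ln(32T^2)\le\ell\le m/\ell^{119}$. Hence $p_0\le1/(4T)$ for large $\ell$.

The distinguisher therefore accepts with probability at least $2/3-0.01-o(1)$. The two acceptance probabilities differ by more than $1/2$. ∎

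**Proof of Corollary 3.2.** For the first statement, apply Theorem 3.1 with $d=m$. For the second, apply it with $1/2$ in place of $\gamma$ and with $d=m^{\lceil1/\gamma\rceil}$, so that $m\le d^\gamma$.

In both cases $d=\mathrm{poly}(\ell)$. Choose $T=\mathrm{poly}(d)$ to be at least $d$, the running time, and the inverse of the coverage. Then $q=\mathrm{poly}(\ell)$ and $\alpha q\ge T\ge2\sqrt\ell$, which contradicts Assumption 2.3. For the sub-exponential version, take $T=2^{d^{c'}}$, with $c'$ small enough that $d^{c'}\le\ell^{\min(c,1)/2}$. ∎

**Proof of Theorem 4.1.** Let $C$ be a large constant, let $q$ be the power of two in $[\ell^C,2\ell^C)$, and let $\alpha=\ell/q$. Set $n=\ell\log_2q\le\ell^2$, $B=1$ and $d=D+1$. Then $P_Q$ has at most $d^2$ vertices.

Let $x^0\in\mathbb R^D$ have $\xi=0$ and all other coordinates equal to $1$. For $(g,g')\in\mathbb R^D\times\mathbb R$, put
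$$x=x^0+g/n,\qquad x'=nD+Dg'.$$
The target concept is $\{(g,g'):(x,x')\in nD\cdot P_Q\}$. It is an affine image of $P_Q$, so it has the same number of vertices.

With probability at least $1-2^{-n}$, a standard normal $(g,g')$ satisfies $\|g\|_\infty\le n/2$ and $g'\ge-n$. In that event, $x'\ge0$, $\|x\|_1\le2D$, and all coordinates of $x$ outside $\xi$ lie in $[1/2,3/2]$. So $x$ is good, and the label is $\mathbb 1\{N_Q(x)+Dg'\le0\}$.

Given $(a,t)$ from Lemma 3.9, we draw a standard normal $(g,g')$ conditioned on $\mathrm{sign}(\xi)=a$. We label it by $\mathbb 1\{N_t(x)+Dg'\le0\}$. Since $a$ is uniform, the marginal of $(g,g')$ is $\mathcal N(0,I_d)$.

**Under the alternative hypothesis**, Proposition 3.5 gives $|N_t(x)-N_Q(x)|\le|t-\phi_Q(a)|$ in the above event. The variable $Dg'$ is independent of $(x,t)$ and has density at most $1$. Each simulated label is therefore wrong with probability at most $2^{-n}+8\ell/q$.

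**Under the null hypothesis**, $t$ is independent of $(g,g')$. With probability at least $1/2$, we have $\|g\|_\infty\le n/2$ and $|\xi_i|\ge2/D$ for all $i$. By Proposition 3.5, the label is then
$$\mathbb 1\{t\ge\rho\},\qquad\text{where }\rho=\frac{N_0(x)+Dg'}{\epsilon^3\zeta}.$$
Since $0\le N_0(x)\le2D$ and $\zeta\ge1/2$, we have $\rho\in[1/4,3/4]$ with conditional probability $\Omega(\epsilon^3/D)=\Omega(d^{-9})$. For such $\rho$, both labels have probability at least $1/10$, because $\Pr\{t\ge3/4\}\ge1/2$ and $\Pr\{t<1/4\}$ tends to $1-\sqrt3/2$. Hence every hypothesis has error $\Omega(d^{-9})$.

We run the learner on the simulated examples, and we accept if its empirical error on $d^{21}$ fresh examples is at most $2d^{-10}$. Since $d=O(\ell^6)$, the total number of examples is bounded by a polynomial in $\ell$ whose degree does not depend on $C$. For large $C$, all simulated labels are thus correct with probability $1-o(1)$ under the alternative hypothesis.

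By Hoeffding's inequality, we accept with probability at least $2/3-o(1)$ in that case, and with probability $o(1)$ under the null hypothesis. This contradicts Assumption 2.3. ∎
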